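# What the boundary is worth in sequential change point detection with a given precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov sequence changes its transition law at a geometric moment. An alarm is correct if it comes at most $d_1$ steps after or $d_2$ steps before that moment. The optimal detector is known, but its boundary depends on a whole window of recent observations. We ask what this dependence is worth when the change is rare and the window is long. The least error probability is compared with that of rules which test the likelihood ratio of the window against a simpler boundary. A boundary depending only on the two end states of the window multiplies the error by at most $t^{-t}\le e^{1/e}$, where $t\in(0,1)$ is the Chernoff parameter of the problem. This constant is sharp for every $t$. A constant boundary, which gives the finite moving average rule, can lose an arbitrarily large factor on three-state chains. For independent non-lattice observations it always loses, but by less than 29%.

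**AMS Subject Classification:** Primary 60G40; Secondary 62L10, 60F10, 60G50.

## I. Introduction

Consider an observer of a Markov sequence whose transition law changes at a hidden moment $\theta$. The observer chooses a stopping time $\tau$ and succeeds if $-d_1\le\theta-\tau\le d_2$. This type of criterion is due to Bojdecki [1]. It was carried over to Markov sequences by Sarnowski and Szajowski [2], and to unequal tolerances by Ochman-Gozdek, Sarnowski and Szajowski [3]. The optimal rule in [3] has a boundary $r^*$ which is a function of the last $d_1+1$ observations and is given as a limit of iterated integrals. Our question is how much of the error probability is saved by using all these observations in the boundary.

For a window of one observation the optimal boundary is constant for independent data and depends on the state for Markov data (see Moustakides [4]). For longer windows and independent data, Tajer and Heydari [5] obtain a window-dependent optimal boundary under a run length constraint. They also show that a constant boundary for their statistic gives first-order optimality of the success probability. Muravlev, Shiryaev and Zhitlukhin [6] find numerically that threshold rules are nearly optimal for fractional Brownian motion. Huang and Veeravalli [7] determine the order of the shortest attainable deadline. In transient change detection the usual simple rule is the finite moving average, which is supported by optimization within a restricted class and by simulations (see Guépié et al. [8], Sokolov et al. [9]). We know of no earlier result giving the factor by which its error probability exceeds the minimum over all stopping times.

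We show that this factor has a limit, which is unbounded over Markov chains. If the boundary may depend on the two end states of the window, the worst limiting factor is exactly $e^{1/e}=1.444\ldots$ For independent data the factor lies strictly between $1$ and $1.29$.

Several tools are borrowed. The block method comes from Pickands [10]. Exact crossing asymptotics for moving sums of independent variables are in Kozlov [11] and Piterbarg and Kozlov [12], and our constant $F$ is of that known type. One comparison uses the rent-or-buy idea of online computation (see Karlin et al. [13]). Another uses a formula of Patie and Savov [14].

Section II gives the model and the assumptions. The main result is Theorem 3.1, which closes Section III. Three technical lemmata are proved in the Appendix.

## II. Formulation of the problem

Let $X_0=x$ and $\mathbf P(\theta=j)=p^{j-1}q$ for $j\ge1$, where $q=1-p$. Given $\theta$ and the past, $X_n$ has density $f^0_{X_{n-1}}$ if $n<\theta$ and $f^1_{X_{n-1}}$ if $n\ge\theta$, with respect to a $\sigma$-finite measure $\mu$. We write $\mathcal F_n=\sigma(X_0,\dots,X_n)$ and $\underline X_{k,n}=(X_k,\dots,X_n)$. The symbols $\mathbf P^0,\mathbf E^0$ refer to the sequence without a change. Put
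$$\ell(x,y)=\log\frac{f^1_x(y)}{f^0_x(y)},\qquad S_n=\sum_{k=1}^n\ell(X_{k-1},X_k),\qquad m=d_1+1,\qquad h=\log\frac{p^{m+d_2}}{q}.$$

The error probability of a stopping time is $R(\tau)=1-\mathbf P_x(-d_1\le\theta-\tau\le d_2)$. For a measurable function $b$ of two states let
$$\tau_b=\inf\{n\ge m:\ S_n-S_{n-m}\ge h+b(X_n,X_{n-m})\}.$$
We compare three numbers $R^*\le R^e\le R^c$:

- $R^*$ is the infimum of $R(\tau)$ over all stopping times.
- $R^e$ is the infimum of $R(\tau_b)$ over all functions $b$ of the two end states.
- $R^c$ is the infimum of $R(\tau_b)$ over constant $b$, that is, over finite moving average rules.

The laws $f^0,f^1$ are fixed and satisfy the following condition.

**(A)** There are positive probability densities $\bar f^0,\bar f^1$ and a constant $C$ such that $C^{-1}\bar f^i(y)\le f^i_x(y)\le C\bar f^i(y)$ for all $x,y,i$.

This covers independent observations with equivalent laws, and finite chains with positive transition matrices. Let $\nu$ be the stationary law of $f^0$. Let $\mathbf T_s$ be the operator on bounded functions with kernel $k_s(x,y)=f^0_x(y)e^{s\ell(x,y)}$.

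For $s\in[0,1]$ the operator $\mathbf T_s$ has a simple leading eigenvalue $e^{\psi(s)}$, an eigenfunction $r_s$ bounded away from $0$ and $\infty$, and a left eigenprobability $l_s$ with $l_s(r_s)=1$. Moreover $e^{-n\psi(s)}\mathbf T_s^n\to r_s\otimes l_s$ geometrically in norm [15, Section III.10]. In particular $\mathbf E^0_xe^{sS_n}\le Ce^{n\psi(s)}$. The function $\psi$ is convex, is analytic in $(0,1)$, and vanishes at $0$ and $1$.

Fix $t\in(0,1)$ and write $r=r_t$, $l=l_t$. The letters $l,\nu$ also denote the densities of these laws. We assume the usual non-lattice condition.

**(B)** $\psi''(t)>0$, and the spectral radius of $\mathbf T_{t+iu}$ is less than $e^{\psi(t)}$ for all real $u\ne0$.

For independent data, (B) says that $\ell$ is not concentrated on an arithmetic progression. For a finite chain it holds if the numbers $\ell(x,x)$ do not lie in an arithmetic progression. Under (B) the function $\psi$ is strictly convex, so $\kappa(s)=\psi(s)-2\psi(s/2)>0$ for $0<s<1$.

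Finally, put
$$\beta=\frac{\nu(r)}{\sqrt{2\pi m\psi''(t)}}\ \min_{0\le s\le1}e^{m\psi(s)-sh}.$$
The parameters $q,d_1,d_2$ vary in such a way that

**(C)** $\quad m\to\infty,\qquad q\to0,\qquad h/m\to\psi'(t),\qquad \beta/q\to0.$

The minimizer $t_m$ in the definition of $\beta$ then tends to $t$, and $h=m\psi'(t_m)$ for large $m$.

The main case of (C) is the one where $q\to0$, $qd_2$ is bounded and $m^{-1}\log(1/q)\to\psi'(t)$. There $\beta/q\to0$ is automatic, because $\psi(t)+(1-t)\psi'(t)<\psi(1)=0$. Values of $t$ with $\psi'(t)\le0$ occur for $q=1/m$ and $d_2=\lfloor|\psi'(t)|m^2\rfloor$. For a change from $N(0,1)$ to $N(a,1)$ one has $t=\frac12+\lim h/(ma^2)$.

Below, $C$ and $\rho\in(0,1)$ denote constants which depend only on $f^0,f^1,t$ and may change from line to line.

## III. Solution of the problem

Put $Z_j=S_{m+j}-S_j-h$ and $\mathcal G_j=\mathcal F_{m+j}$. As noted in [3], the rule $\max(\tau,m)$ is at least as good as $\tau$, because an alarm at time $m$ is never late. So we consider only $\tau=m+\sigma$, where $\sigma$ is a $(\mathcal G_j)$-stopping time.

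**Lemma 3.1.** *We have $R(m+\sigma)=e^hJ(\sigma)$, where*
$$J(\sigma)=\sum_{j\ge0}qp^j\,\mathbf E^0\big[e^{Z_j}\mathbb I_{\{\sigma>j\}}+\mathbb I_{\{\sigma=j\}}\big].\tag{1}$$

*Proof.* If $\theta=j+1$, the alarm is late on the event $\{\sigma>j\}\in\mathcal G_j$. On $\mathcal G_j$ the conditional law given $\theta=j+1$ has density $e^{h+Z_j}$ with respect to $\mathbf P^0$. This gives the first term. The alarm is early with probability $\sum_jp^{m+j+d_2}\mathbf P^0(\sigma=j)$, and $p^{m+d_2}=qe^h$. ∎

Thus a step of waiting costs $e^{Z_j}$ and stopping costs $1$. We now describe the limiting form of this problem near the rare moments at which $Z_j$ is of order one.

Let $X'$ and $X''$ be independent chains under a measure $\mathsf P$:

- $X'$ has initial law $l$ and transition density $f^0$. It represents the observations entering the window.
- $X''$ has initial law $r\nu/\nu(r)$ and transition density $e^{-\psi(t)}k_t(x,y)r(y)/r(x)$. It represents those leaving the window.

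Let $A_j$ and $B_j$ be the sums of $\ell$ over the first $j$ transitions of $X'$ and of $X''$, and let $W_j=A_j-B_j$. For all initial states,
$$\mathsf E_{y',y''}\,e^{tW_n/2}\le Ce^{n\psi(t/2)}e^{n\psi(t/2)-n\psi(t)}=Ce^{-n\kappa(t)}.\tag{2}$$
For a level $z\in\mathbb R$ and $\sigma\in\{0,\dots,N\}$ define the cost
$$c_N(z,\sigma)=\sum_{j<\sigma}e^{z+W_j}+\mathbb I_{\{\sigma<N\}}.$$
A rule which does not stop before $N$ is given the value $\sigma=N$.

A rule is *blind* if at time $j$ it knows both chains up to time $j$. It is *informed* if it also knows the whole of $X''$, as a detector which stores the window does. Let $w_N(z,X'_0,X''_0)$ and $v_N(z,X'_0,\underline X''_{0,N})$ be the least conditional expected costs of blind and informed rules. Both are attained by backward induction. Let $\sigma_b$ be the first $j$ with $z+W_j\ge b(X'_j,X''_j)$. Put
$$K_N^*=\int e^{-tz}\,\mathsf Ev_N\,dz,\qquad K_N^e=\int e^{-tz}\,\mathsf Ew_N\,dz,\qquad K_N(b)=\int e^{-tz}\,\mathsf Ec_N(z,\sigma_b)\,dz .$$
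Then $K_N^*\le K_N^e\le K_N(b)$. We shall often use the identity
$$\int_{\mathbb R} e^{-tz}\min(1,ae^z)\,dz=\frac{a^t}{t(1-t)}.\tag{3}$$

Extend both chains to negative times, independently. From the state $y$, the chain $X'$ steps back to $x$ with density $e^{-\psi(t)}l(x)k_t(x,y)/l(y)$, and $X''$ with density $\nu(x)f^0_x(y)/\nu(y)$. Let $\hat A_i,\hat B_i$ be the sums of $\ell$ over the $i$ transitions of $X',X''$ preceding time $0$. Put $\hat W_i=\hat B_i-\hat A_i$ and
$$F=\mathsf E\Big(1-\sup_{i\ge1}e^{t\hat W_i}\Big)^+,\qquad G=\mathsf E\exp\Big(-(1-t)\sup_{i\ge0}\hat W_i\Big).$$

**Lemma 3.2.** *We have $\mathsf Ee^{tW_n}=1$. Under $e^{tW_n}d\mathsf P$, the vector $(X'_n,X''_n,(W_{n-i}-W_n)_{i\le n})$ has the $\mathsf P$-law of $(X'_0,X''_0,(\hat W_i)_{i\le n})$. For constant $b$,*
$$K_N(b)=\frac{e^{-tb}F_N}{t}+\frac{e^{(1-t)b}G_N}{1-t},\tag{4}$$
*where $F_N=\mathsf E\max_{j<N}e^{tW_j}$, the number $G_N$ does not depend on $b$, $F_N/N\to F$ and $G_N/N\to G$.*

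*Proof.* The joint density of the two paths, multiplied by $e^{tW_n}$, equals
$$\Big[l(x'_0)\prod_{i=1}^ne^{-\psi(t)}k_t(x'_{i-1},x'_i)\Big]\Big[\nu(x''_0)\prod_{i=1}^nf^0_{x''_{i-1}}(x''_i)\,\frac{r(x''_n)}{\nu(r)}\Big].$$
Read from time $n$ backwards, this is the density of the two backward chains. That proves the first two claims.

Integration in $z$ gives (4) with $G_N=\sum_{j<N}\mathsf E\exp(W_j-(1-t)\max_{i\le j}W_i)$. By the part just proved,
$$F_{n+1}-F_n=\mathsf E\Big(1-\max_{1\le i\le n}e^{t\hat W_i}\Big)^+,\qquad G_{n+1}-G_n=\mathsf E\exp\Big(-(1-t)\max_{0\le i\le n}\hat W_i\Big).$$
These differences tend to $F$ and $G$. ∎

The next lemma connects blind rules with boundaries depending on the end states.

**Lemma 3.3.** *There is a bounded function $b^*$ such that $K_N(b^*)\le K_N^e+C$ for all $N$. For independent observations $b^*$ is constant.*

*Proof.* We have $w_0=0$ and
$$w_{n+1}(z,y',y'')=\min\{1,\ e^z+\mathsf E_{y',y''}w_n(z+W_1,X'_1,X''_1)\}.$$
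These functions are nondecreasing and concave in $e^z$. They increase to a solution $w$ of the same equation, with the same properties. Clearly $w=1$ for $z\ge0$. Using the rule $\sigma_0$ and (2), we get
$$w\le\sum_j\mathsf E_{y',y''}\min(1,e^{z+W_j})\le Ce^{tz/2}.$$
So $b^*=\min\{z:w=1\}$ is bounded. For independent data $w$ does not depend on the states.

Write $w^{(j)}=w(z+W_j,X'_j,X''_j)$. Iterating the equation for $w$ gives
$$\mathsf Ec_N(z,\sigma_{b^*})=\mathsf Ew^{(0)}-\mathsf E[w^{(N)};\sigma_{b^*}=N],\qquad \mathsf Ew^{(0)}\le \mathsf Ew_N+\mathsf Ew^{(N)}.$$
Hence, by (2),
$$\mathsf Ec_N(z,\sigma_{b^*})-\mathsf Ew_N\le\mathsf E[w^{(N)};\sigma_{b^*}<N]\le C\sum_{j<N}\rho^{N-j}\,\mathsf E\big[e^{t(z+W_j)/2};\,z+W_j\ge\inf b^*\big].$$
The integral of each expectation on the right against $e^{-tz}dz$ is at most $C\,\mathsf Ee^{tW_j}=C$. ∎

**Lemma 3.4.** *The numbers*
$$K^*=\lim_N\frac{K_N^*}N=\inf_N\frac{K_N^*}N,\qquad K^e=\lim_N\frac{K_N^e}N,\qquad K^c=\frac{F^{1-t}G^t}{t(1-t)}$$
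*exist and are positive. Under (C),*
$$R^*\sim K^*e^h\beta,\qquad R^e\sim K^ee^h\beta,\qquad R^c\sim K^ce^h\beta .$$

*Proof.* Call $\{k,\dots,k+N-1\}$ block $k$. Suppose that no alarm precedes it. Then the undiscounted cost in (1) on this block is $c_N$, evaluated at
$$z=Z_k,\qquad \underline X'_{0,N}=\underline X_{m+k,m+k+N},\qquad \underline X''_{0,N}=\underline X_{k,k+N}.\tag{5}$$
For $m\ge N$ its least conditional expectation given $\mathcal G_k$ is $v_N$. The function $v_N$ is monotone in $z$. Since $\mathsf E_{y'}e^{A_j}=1$, it is at most $\min(1,e^z\sum_{j<N}e^{-B_j})$. So Lemma A.1(ii) applies to it.

That lemma also applies to $c_N(z,\sigma_b)$ for bounded $b$. Indeed, this function has at most $N+1$ monotone pieces in $z$ and is at most a constant times $\sum_{j<N}\min(1,e^{z+W_j})$.

*Upper bounds.* Use the optimal informed rule on the blocks $0,N,2N,\dots$ until it stops. Since $\sum_kqp^{kN}\to1/N$, Lemma A.1 gives $\limsup R^*/(e^h\beta)\le K_N^*/N$. In the same way $\limsup R(\tau_b)/(e^h\beta)\le K_N(b)/N$ for each fixed bounded $b$. By Lemma 3.3 and (4),
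$$\limsup \frac{R^e}{e^h\beta}\le\liminf_N\frac{K_N^e}N,\qquad \limsup\frac{R^c}{e^h\beta}\le\inf_{b\in\mathbb R}\Big(\frac{e^{-tb}F}t+\frac{e^{(1-t)b}G}{1-t}\Big)=K^c.$$

*A general lower bound.* Put $\zeta_j=\min(1,e^{Z_j})$ and fix $M\ge1$. Let $\sigma$ be a stopping time, and let $V_k$ be random variables with two properties:

- on $\{\sigma\ge k\}$, the conditional expected cost of $\sigma$ on block $k$ is at least $\mathbf E^0[V_k\mid\mathcal G_k]$;
- $\mathbf E^0[V_k\mid\mathcal G_k]\le M\,\mathbf E^0[\zeta_k+\dots+\zeta_{k+N-1}\mid\mathcal G_k]$.

Each index belongs to at most $N$ blocks. Therefore
$$Np^{-N}J(\sigma)\ge\sum_kqp^k\,\mathbf E^0V_k-M\sum_kqp^k\sum_{j=k}^{k+N-1}\sum_{i<k}\mathbf E^0[\zeta_j;\sigma=i].$$
Apply Lemma A.2 with $\varepsilon=(1-\rho)^2$, and note that $q\,\mathbf E^0p^\sigma\le J(\sigma)$. The triple sum is then at most $\beta+CJ(\sigma)+CN(\beta/q)J(\sigma)$. Since $\beta/q\to0$,
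$$\big(N+CM+o(1)\big)\frac{J(\sigma)}\beta\ge\frac1\beta\sum_kqp^k\,\mathbf E^0V_k-M.\tag{6}$$

*All stopping times.* Take $M=1$ and $V_k=v_N$ evaluated at (5). The second property follows by comparison with the rule that stops when $Z_j\ge0$. Lemma A.1 and (6) give
$$\liminf \frac{R^*}{e^h\beta}\ge\frac{K_N^*-1}{N+C}.$$
Letting $N\to\infty$ and using the upper bound, we obtain the existence of $K^*$ and $R^*\sim K^*e^h\beta$, provided $K^*>0$. Positivity follows from the case $N=1$, because $K_1^*=1/(t(1-t))\ge4$. Since $K^c\ge K^*$, we also have $F>0$.

*The rules $\tau_b$.* Here $b$ may depend on $m$. We may assume $b\le0$, since by (1) stopping is no worse than waiting when $Z_j\ge0$. Take for $V_k$ the value at (5) of
$$\tilde c=\sum_{j<\sigma_b}e^{z+W_j}+\min\Big(1,\ M\sum_{\sigma_b\le j<N}e^{z+W_j}\Big)\le c_N(z,\sigma_b).$$
Both properties hold, and Lemma A.1(ii) applies uniformly in $b$.

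Consider the blind rule which stops at the first $j\ge\sigma_b$ with $\sum_{i=\sigma_b}^je^{z+W_i}>1/M$. It costs at most $(1+1/M)\tilde c$. Thus
$$\int e^{-tz}\,\mathsf E\tilde c\,dz\ge \frac{K_N^e}{1+1/M}.$$

Now let $b$ be constant. If $b\ge-\log M$, then $\tilde c=c_N(z,\sigma_b)$. Otherwise $\tilde c\ge1$ whenever $\max_{j<N}(z+W_j)\ge-\log M$. By (4), in both cases
$$\int e^{-tz}\,\mathsf E\tilde c\,dz\ge\min\Big\{\frac{F_N^{1-t}G_N^t}{t(1-t)},\ \frac{M^tF_N}t\Big\}.$$
Insert these two bounds in (6), and let $m$, then $N$, then $M$ tend to infinity. We get $\liminf R^e/(e^h\beta)\ge\limsup_NK_N^e/N$ and $\liminf R^c/(e^h\beta)\ge K^c$. ∎

It remains to compare the three constants. Both extremal Markov examples come from one family on the states $1,2,3$. For $\gamma,\delta\in(0,1)$ and small $\eta,\epsilon>0$ put
$$\lambda=(1-\eta)2^{t-1},\qquad a_2=(\lambda-\delta\eta)^{1/t},\qquad a_1=a_2e^{-\gamma},\qquad \bar a_i=\frac{1-a_i}2,$$
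$$f^0=\begin{pmatrix}1-2\epsilon^2&\epsilon^2&\epsilon^2\\ \epsilon&1-2\epsilon&\epsilon\\ \frac{1-\eta}2&\eta&\frac{1-\eta}2\end{pmatrix},\qquad f^1=\begin{pmatrix}a_1&\bar a_1&\bar a_1\\ \bar a_2&a_2&\bar a_2\\ \epsilon&\eta&1-\eta-\epsilon\end{pmatrix}.$$
The ratio $(\ell(2,2)-\ell(1,1))/(\ell(3,3)-\ell(1,1))$ is strictly increasing for small $\epsilon$. So (B) holds outside a countable set of values of $\epsilon$, which we omit.

**Lemma 3.5.** *For these chains $\psi'(t)>0$ when $\epsilon$ is small. Put $\Delta=e^{(1-t)\gamma}-1$. As $\epsilon\to0$ and then $\eta\to0$,*
$$\limsup\ t(1-t)K^*\le\frac{e^{t\gamma}-1}{(e^\gamma-1)^t}+\delta,\tag{7}$$
$$\liminf\ t(1-t)K^c\ge\Big(\frac{(1-2^{-t})\delta}{1+\delta}\Big)^{1-t},\tag{8}$$
$$\liminf K^e\ge\frac{\gamma\,(t\Delta)^{-t}(1-t)^{t-1}}{1+\delta}.\tag{9}$$

*Proof.* As $\epsilon\to0$, the matrix $k_t$ tends to the matrix with diagonal $(a_1^t,a_2^t,\lambda)$ whose only other nonzero entry is $\eta$, in position $(3,2)$. The eigenvector equations give
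$$e^{\psi(t)}\to\lambda,\qquad l\to\frac{(0,1,\delta)}{1+\delta},\qquad r\asymp(\epsilon^{2-2t},\epsilon^{1-t},1),\qquad \nu\asymp(1,\epsilon,\epsilon^2).$$
In particular $\mathsf P(X''_0=1)\to1$.

Let $T''$ be the first $j\ge0$ with $X''_j\ne1$, and let $T'$ be the first $j\ge0$ with $(X'_j,X''_j)\ne(2,1)$. For $j<T'$ we have $W_j=\gamma_\epsilon j$, where $\gamma_\epsilon=\ell(2,2)-\ell(1,1)\to\gamma$. In the iterated limit,
$$\mathsf P(T''>j)\to e^{-t\gamma j},\qquad \mathsf P(T'>j)\to \frac{e^{-t\gamma j}}{1+\delta}.\tag{10}$$

*Proof of (7).* Put $\Sigma=\sum_{j<N\wedge T''}e^{\gamma_\epsilon j}$. Consider the informed rule which stops at $0$ if $e^z\Sigma\ge1$, and otherwise at the first $j\ge T'$ with $z+W_j\ge0$. It costs at most $\min(1,e^z\Sigma)+\sum_{T'\le j<N}\min(1,e^{z+W_j})$. By (3) and $\mathsf Ee^{tW_j}=1$,
$$t(1-t)K_N^*\le\mathsf E\Sigma^t+\sum_{j<N}\big(1-e^{t\gamma_\epsilon j}\,\mathsf P(T'>j)\big).$$
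Use $\Sigma\le e^{\gamma_\epsilon(N\wedge T'')}/(e^{\gamma_\epsilon}-1)$ and (10). The upper limit of the right side is at most
$$\frac{1+N(e^{t\gamma}-1)}{(e^\gamma-1)^t}+N\delta.$$
Since $K^*\le K_N^*/N$ for every $N$, (7) follows.

*Proof of (8).* The backward chains $X'$ and $X''$ have stationary laws $lr$ and $\nu$. Under these laws the transitions $(3,3)$ and $(1,1)$, respectively, have probability $1-O(\epsilon^{1-t})$. Also $|\ell|=O(\log(1/\epsilon))$. So the respective stationary means of $|\ell-\log2|$ and $|\ell-\log a_1|$ tend to $0$. In particular $\psi'(t)\to\log2$, because $\psi'(t)$ is the stationary mean of $\ell$ for the first of these chains.

The maximal ergodic inequality now shows that $\sup_i|\hat B_i/i-\log a_1|\to0$ in probability. Given $X'_0=3$, it likewise gives $\sup_i|\hat A_i/i-\log2|\to0$. From state $2$ the backward chain $X'$ exits to $3$ with probability tending to one, and $\ell(3,2)=0>\log a_2$. Hence, as $\epsilon\to0$,
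$$\sup_{i\ge1}\frac{\hat W_i}i\le\begin{cases}-\gamma+o_{\mathsf P}(1)&\text{given }X'_0=2,\\ -\log2+o_{\mathsf P}(1)&\text{given }X'_0=3.\end{cases}\tag{11}$$
Thus $G\to1$ and $\liminf F\ge(1-2^{-t})\delta/(1+\delta)$, which is (8).

*Proof of (9).* Fix $z_0<0$ and $n>1+|z_0|/\gamma$. Let $T$ be the first $j$ with $z+W_j\ge z_0$. On $\{T=j\}$ with $j\le N-n$, the conditional expected cost of any blind rule is at least $w_n(z+W_j,X'_j,X''_j)$. This is also true if the rule has already stopped, because it has then paid $1$. Sum over $j$, integrate in $z$ and apply Lemma 3.2. Letting $N\to\infty$, we get
$$K^e\ge\int_{z_0}^{z_0+\gamma}e^{-tz}\,\mathsf E\Big[w_n(z,X'_0,X''_0);\ z+\sup_{i\ge1}\hat W_i<z_0\Big]dz.\tag{12}$$

In $w_n(z,2,1)$ count only the costs incurred before $T'$. On that part of the path a blind rule stops at a deterministic time $k$. We may assume $k<n$, because $z+\gamma_\epsilon(n-1)\ge0$. By (10),
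$$\liminf e^{-tz}w_n(z,2,1)\ge\min_{k\ge0}\Big[\frac{e^{(1-t)(z+k\gamma)}-e^{(1-t)z}}\Delta+e^{-t(z+k\gamma)}\Big]\ge(t\Delta)^{-t}(1-t)^{t-1}-\frac{e^{(1-t)z}}\Delta .$$
The last step is the weighted inequality of arithmetic and geometric means. Apply (11) and Fatou's lemma in (12), and let $z_0\to-\infty$. ∎

A lower bound for $K^*$ in every model comes from the inequality $c_N(z,\sigma)\ge\min(1,\sum_{j<N}e^{z+W_j})$, which holds for every $\sigma$. By (3),
$$t(1-t)K_N^*\ge\mathsf E\Big(\sum_{j<N}e^{W_j}\Big)^t.\tag{13}$$

For independent observations the right side can be estimated more closely. For a Bernstein function $\phi$ put
$$\Gamma_\phi(1+s)=\lim_n\phi(n)^s\prod_{k=1}^n\frac{\phi(k)}{\phi(k+s)},\qquad s>-1.$$
Then $\Gamma_\phi(1+s)=\phi(s)\Gamma_\phi(s)$ for $s>0$.

We use the following result [14, Theorem 2.4]. Let a Lévy process $Y$ have the Wiener–Hopf factorization $\log\mathsf Ee^{sY_1}=-\phi_+(-s)\phi_-(s)$ for $s\in i\mathbb R$, where $\phi_\pm$ are Bernstein functions and $\phi_-(0)>0$. Then
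$$\mathsf E\Big(\int_0^\infty e^{-Y_u}du\Big)^{s-1}=\phi_-(0)\,\frac{\Gamma(s)\,\Gamma_{\phi_-}(1-s)}{\Gamma_{\phi_+}(s)},\qquad 0<s<1.\tag{14}$$

**Lemma 3.6.** *For independent observations put*
$$\phi(u)=\exp\Big(-\sum_{n\ge1}\frac1n\Big(\mathsf E[e^{uW_n};W_n<0]+\tfrac12\mathsf P(W_n=0)\Big)\Big),\qquad u>0.$$
*Then $\phi(u)=c_0(1-\mathsf Ee^{-uL})$ for a constant $c_0>0$ and a random variable $L>0$. Moreover,*
$$t(1-t)K^c=\frac{\phi(t)^{2-t}}{\phi(1)^t},\qquad t(1-t)K^*\ge\frac{\Gamma(1+t)\,\phi(t)^2}{\Gamma_\phi(1+t)^2}.$$

*Proof.* Now $W$ is a random walk, it drifts to $-\infty$ by (2), and $\hat W$ has the law of $W$. Lemma 3.2 gives the symmetry $\mathsf E[e^{tW_n}g(W_n)]=\mathsf Eg(-W_n)$. We use the fluctuation identities of [16, Chapters XII and XVIII].

The Baxter–Spitzer identity gives the stated form of $\phi$, with $-L$ the first negative value of $W$. Split $\mathsf Ee^{sW_n}$ according to the sign of $W_n$ and use the symmetry. The Wiener–Hopf factorization then reads
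$$1-\mathsf Ee^{sW_1}=\phi(s)\,\phi(t-s),\qquad s\in i\mathbb R.\tag{15}$$

Decompose $F_N$ according to the first index at which the maximum is attained. By Lemma 3.2,
$$F_N=\sum_{j<N}\mathsf P(W_1,\dots,W_j<0)\ \mathsf P(W_1,\dots,W_{N-1-j}\le0).$$
Sparre Andersen's formula and the symmetry give
$$F=\exp\Big(-\sum_n\frac{\mathsf P(W_n\ge0)+\mathsf P(W_n>0)}n\Big)=\phi(t)^2.$$
Spitzer's formula for the maximum gives
$$G=\exp\Big(-\sum_n\frac{\mathsf E[1-e^{-(1-t)W_n};W_n>0]}n\Big)=\frac{\phi(t)}{\phi(1)}.$$
This proves the formula for $K^c$.

Let $\mathbf e_0,\mathbf e_1,\dots$ be standard exponential variables, independent of each other and of $W$. Put $I_n=\sum_{j<n}\mathbf e_je^{W_j}$. By (13) and Jensen's inequality, $t(1-t)K_N^*\ge\mathsf EI_N^t$. With $I'=\sum_{j=1}^n\mathbf e_je^{W_j}$, Lemma 3.2 and integration by parts in $\mathbf e_0$ give
$$\mathsf E(I_{n+1}^t-I_n^t)=\mathsf E\big[(\mathbf e_0+I')^t-(I')^t\big]=t\,\mathsf E(\mathbf e_0+I')^{t-1}\ge t\,\mathsf EI_\infty^{t-1}.$$
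Hence $t(1-t)K^*\ge t\,\mathsf EI_\infty^{t-1}$.

The variable $I_\infty$ is the integral in (14) when $Y$ is the walk $-W$ run on a Poisson clock of rate one. By (15), $\phi_+=\phi$ and $\phi_-=\phi(t+\cdot)$. The product formula gives $\Gamma_{\phi_-}(1-t)=1/\Gamma_\phi(1+t)$. So (14) at $s=t$ yields $\mathsf EI_\infty^{t-1}=\Gamma(t)\phi(t)^2/\Gamma_\phi(1+t)^2$. ∎

**Lemma 3.7.** *For independent observations, $K^*<K^e$.*

*Proof.* Put $u_n(z)=\mathsf Ew_n(z+A_1)$ and $u=\lim u_n$. The function $u$ is nondecreasing and concave in $e^z$, with limit $1$ at $+\infty$. So it is strictly increasing where it is below $1$.

By continuity of $w$, the variable $e^{b^*}+u(b^*-B_1)$ has mean $1$. It is not constant, since $B_1$ is not. By monotone convergence and continuity there are $\eta>0$, $n_0$ and a set $D$ with $\mathsf P(B_1\in D)>0$ such that
$$e^z+u_n(z-y)\ge1+\eta\qquad\text{for }z\ge b^*-\eta,\ y\in D,\ n\ge n_0.\tag{16}$$
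After decreasing $\eta$ we also have $\alpha=\mathsf P(\sup_{i\ge1}W_i<-\eta)>0$. This follows from $\mathsf P(W_1<0)>0$ and the maximal inequality for the martingale $e^{tW_i}$.

Let $T$ be the first $j$ with $z+W_j\ge b^*-\eta$. Consider the event
$$\{T\le N-1-n_0,\quad z+W_T<b^*,\quad B_{T+1}-B_T\in D\}.$$
On it the optimal blind rule has not stopped by time $T$, because $w_n\le w<1$ below $b^*$. Modify that rule by stopping at $T$ on this event. The new rule is informed, and by (16) it saves at least $\eta$ times the probability of the event. By Lemma 3.2, for every $j$,
$$\int e^{-tz}\,\mathsf P(T=j,\ z+W_j<b^*)\,dz\ge\alpha\int_{b^*-\eta}^{b^*}e^{-tz}dz.$$
So $K_N^e-K_N^*$ is at least a positive constant times $N-n_0$. ∎

We can now answer the question of the Introduction.

**Theorem 3.1.** *Under (A), (B) and (C), the limits $\Lambda^e=\lim R^e/R^*$ and $\Lambda^c=\lim R^c/R^*$ exist and depend only on $f^0,f^1,t$. For every $t\in(0,1)$ the following statements hold.*

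*(a) We have*
$$\Lambda^e\le t^{-t}\le e^{1/e}.$$
*The supremum of $\Lambda^e$ over three-state chains equals $t^{-t}$.*

*(b) The supremum of $\Lambda^c$ over three-state chains is infinite.*

*(c) For independent observations,*
$$1<\Lambda^c=\Lambda^e\le t^{-t}\,\Gamma(1+t)<1.29 .$$
*The supremum of $\Lambda^c$ over independent models is at least $1/\Gamma(1+t)$.*

*The suprema in (a) and (b) are unchanged if $d_2=0$ is required.*

*Proof.* By Lemma 3.4, $\Lambda^e=K^e/K^*$ and $\Lambda^c=K^c/K^*$.

Part (a). Put $\Sigma=\sum_{j<N}e^{W_j}$. Consider the blind rule which stops at the first $j$ with $\sum_{i\le j}e^{z+W_i}>t$. It costs $e^z\Sigma$ if $e^z\Sigma\le t$, and at most $1+t$ otherwise. Hence
$$K_N^e\le\Big(\frac{t^{1-t}}{1-t}+\frac{(1+t)t^{-t}}t\Big)\mathsf E\Sigma^t=\frac{t^{-t}}{t(1-t)}\,\mathsf E\Sigma^t\le t^{-t}K_N^*,$$
where the last step is (13).

For sharpness, let $\delta\to0$ and then $\gamma\to0$ in (7) and (9). The upper bound for $K^*$ is asymptotic to $\gamma^{1-t}/(1-t)$. The lower bound for $K^e$ is asymptotic to $t^{-t}\gamma^{1-t}/(1-t)$.

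Part (b). Let $\gamma\to0$ first. By (7) and (8), the supremum is at least $\delta^{-t}\big((1-2^{-t})/2\big)^{1-t}$, and $\delta$ is arbitrary.

The chains used in (a) and (b) have $\psi'(t)>0$. So (C) holds for them with $d_2=0$ and $q=e^{-m\psi'(t)}$.

Part (c). Lemma 3.3 gives $K^e=K^c$, and Lemma 3.7 gives $\Lambda^c>1$. By Lemmata 3.6 and A.3,
$$\Lambda^c\le\frac{\Gamma_\phi(1+t)^2}{\Gamma(1+t)\,\phi(t)^t\phi(1)^t}\le t^{-t}\,\Gamma(1+t).$$
The right side is log-concave in $t$. Its maximum, attained near $t=0.316$, is $1.288\ldots$

For the last claim take three letters, with $f^0=(1-2\epsilon,\epsilon,\epsilon)$ and $f^1=(\frac12,\frac13,\frac16)$. Condition (B) holds outside a countable set of $\epsilon$. Let $\eta\asymp\epsilon^{1-t}$ be the probability that $X''_1$ is not the first letter. Call a step *active* unless both chains show the first letter. The walk $W$ moves only at active steps.

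As $\epsilon\to0$, a step is active with probability $(1+o(1))\eta$. With conditional probability tending to one, an active step lowers $W$ by $\log(1/\epsilon)+O(1)$. The maximal inequality for $e^{tW}$ therefore gives $F\ge(1-o(1))\eta$ and $G\to1$. So $t(1-t)K^c\ge(1-o(1))\eta^{1-t}$.

Let $T_j$ be the least $i\ge1$ for which $X''_{j+i}$ is not the first letter. It is geometric with parameter $\eta$ and independent of the first $j$ steps. At time $j=0$ and at each active step $j$, let an informed rule stop if $T_je^{z+W_j}\ge1$. Its cost is at most the sum of $\min(1,T_je^{z+W_j})$ over these $j$. Also $\mathsf E[e^{tW_j};\,j\text{ active}]=\mathsf P(j\text{ active})$, since $e^{tW}$ has mean one and does not move at the other steps. By (3),
$$t(1-t)K^*\le(1+o(1))\,\eta\,\mathsf ET_0^t=(1+o(1))\,\Gamma(1+t)\,\eta^{1-t}.$$
Thus $\liminf\Lambda^c\ge1/\Gamma(1+t)$. ∎

## Appendix: Lemmata

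In the first two lemmata $s=t_m$ and $m$ is large.

**Lemma A.1.** *(i) For all $x$, $n\ge1$ and $a\in\mathbb R$,*
$$\mathbf E_x^0\min(1,e^{S_n-a})\le Cn^{-1/2}e^{n\psi(s)-sa}.$$

*(ii) Fix $N$ and $C'$, and put $H=\sum_{j<N}(e^{-B_j}+e^{W_j})$. Let $g_m(z,\underline X'_{0,N},\underline X''_{0,N})$ be measurable, with $0\le g_m\le C'\min(1,e^zH)$ and with total variation in $z$ at most $C'$. Let $V_k$ be its value at (5). Then*
$$\beta^{-1}\mathbf E^0V_k=\int e^{-tz}\,\mathsf Eg_m\,dz+o(1)+O(\rho^k),$$
*uniformly in $k$ and in such $g_m$.*

*Proof.* We use the spectral method for local limit theorems (see [17]). Define measures $\mu_n^{x,y}$ by
$$\mathbf P_x^0(X_n\in dy,\ S_n\in da)=\mu_n^{x,y}(da)\,\mu(dy),$$
and put $\tilde\mu_n^{x,y}(da)=e^{sa-n\psi(s)}\mu_n^{x,y}(da)$. The Fourier transform of $\tilde\mu_n^{x,y}$ is
$$e^{-n\psi(s)}\,\mathbf T_{s+iu}^{n-1}[k_{s+iu}(\cdot,y)](x).$$
Here $|k_{s+iu}(\cdot,y)|\le C\bar f(y)$ with $\bar f=\bar f^0+\bar f^1$.

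The leading eigenvalue and its projection are analytic near $t$, and $\psi''(t)>0$. So there are $u_0,c>0$ such that the transform is at most $C\bar f(y)e^{-cnu^2}$ in modulus for $|u|\le u_0$. Esseen's concentration inequality gives
$$\tilde\mu_n^{x,y}([a,a+1])\le C\bar f(y)\,n^{-1/2}.\tag{17}$$
Summing over unit intervals and integrating in $y$ proves (i).

Now take $n=m-N$. By (B) and compactness, the transform is exponentially small on each set $u_0\le|u|\le u_1$. Since $h=m\psi'(s)$, its product with $e^{-iuh}$ at $u=v/\sqrt m$ tends to $r(x)l(y)e^{-\psi''(t)v^2/2}$. Apply Fourier inversion to integrable test functions whose transforms have compact support. This gives the vague convergence
$$\sqrt{2\pi m\psi''(t)}\ \tilde\mu_{m-N}^{x,y}(h+da)\to r(x)l(y)\,da .$$

Let $X_0$ have law $\nu$. Fix the two paths in (5) for $k=0$, and put $x=X''_N$, $y=X'_0$. Let $\lambda_m$ be the image of $\beta^{-1}\mu_{m-N}^{x,y}$ under $a\mapsto z=a+B_N-h$. Then, vaguely,
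$$\lambda_m(dz)\to e^{tB_N-N\psi(t)}\,\frac{r(x)\,l(y)}{\nu(r)}\,e^{-tz}dz .$$
The limit has no atoms. So on compact sets the convergence is uniform over bounded functions of variation at most $C'$. By (17), the tails of $\int g_m\,d\lambda_m$ are uniformly small, and
$$\int g_m\,d\lambda_m\le CC'\bar f(y)(e^{B_N}H)^s\le CC'\bar f(y)(1+e^{B_N}H).$$

To obtain $\beta^{-1}\mathbf E_\nu^0V_0$, integrate $\int g_m\,d\lambda_m$ over the path $X'$ with law $\mathbf P^0_y$, over $y$ with respect to $\mu$, and over the path $X''$ with law $\mathbf P^0_\nu$. For each $y$ the mean of $e^{B_N}H$ is $2N$, so dominated convergence applies. The factor in front of $e^{-tz}dz$ turns the integrating measure into $\mathsf P$. This proves (ii) for the stationary start.

The same domination gives $\mathbf E^0_xV_0=O(\beta)$ uniformly in $x$. By (A), the law of $X_k$ is within $C\rho^k$ of $\nu$ in total variation, and (ii) follows. ∎

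**Lemma A.2.** *There is $\rho<1$ with the following property. For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for $i<j$ and $D\in\mathcal G_i$,*
$$\mathbf E^0[\zeta_j;D]\le\rho^{j-i}\big(\varepsilon\beta+C_\varepsilon\mathbf P^0(D)\big)+C\beta\,\mathbf P^0(D).$$

*Proof.* Put $n=j-i$. If $n\ge m$, Lemma A.1(i) gives $\mathbf E^0[\zeta_j\mid\mathcal G_i]\le C\beta$.

Let $n<m$ and $U=S_{m+i}-S_j-h$. Since $\zeta_j\le e^{sZ_j/2}$,
$$\mathbf E^0[\zeta_j\mid\mathcal G_i]\le\min\big(1,\ Ce^{sU/2+n\psi(s/2)}\big).$$
Choose $\rho<1$ with $e^{-\kappa(s)}\le\rho^4$ for all $s$ near $t$. For any $a>0$,
$$\mathbf E^0[\zeta_j;D]\le Ca\rho^n\,\mathbf P^0(D)+\mathbf P^0\big(e^{sU/2+n\psi(s/2)}>a\rho^n\big).$$
By Lemma A.1(i), the last probability is at most
$$C\beta\sqrt{\frac m{m-n}}\ a^{-2}\rho^{-2n}e^{-n\kappa(s)}\le Ca^{-2}\beta\sqrt{n+1}\,\rho^{2n}\le Ca^{-2}\beta\rho^n.$$
It remains to take $a$ large. ∎

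**Lemma A.3.** *If $\phi(u)=c_0(1-\mathsf Ee^{-uL})$ with $c_0>0$ and $L>0$, then*
$$\frac{\Gamma_\phi(1+t)^2}{\phi(t)^t\phi(1)^t}\le\frac{\Gamma(1+t)^2}{t^t}.$$

*Proof.* For a function $g$ on $(0,\infty)$ and $k\ge1$ put
$$D_kg=t\,g(k+1)-(2-t)\,g(k+t)+(2-t)\,g(k)-t\,g(k-1+t).$$
By telescoping and the product formula, $\sum_kD_k\log\phi$ is the logarithm of the left side. For $\phi(u)=u$ the same sum is the logarithm of the right side. So it suffices to show that $D_kg\le0$ for $g(u)=\log(\phi(u)/u)$.

The functional $D_k$ vanishes on quadratic polynomials and has a positive coefficient at its largest node. It is therefore a positive multiple of a third divided difference, and it suffices to show that $g'''\le0$.

We have $\phi(u)/u=c_0\int_0^\infty e^{-uy}\,\mathsf P(L>y)\,dy$. Thus $g'''(u)=-\mathsf E(V-a)^3$, where $V$ has density proportional to $e^{-uy}\mathsf P(L>y)$ and $a=\mathsf EV$. This density is nonincreasing, so it is a mixture of uniform densities on intervals $[0,y]$. Finally, $\mathsf E(V-a)^3=\mathsf E[V(V-a)(V-2a)]$, and
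$$\int_0^yv(v-a)(v-2a)\,dv=\tfrac14\,y^2(y-2a)^2\ge0.\qquad∎$$

## Final remarks

The authors of [3] ask which kind of protection, against early or against late alarms, is harder to provide. In our regime a limiting fraction $t$ of the errors of an optimal rule are late. To see this, note that the proof of Lemma 3.4 uses $h$ only through (C). Replacing $h$ by $h+y$ multiplies the early part of $e^hJ(\sigma)$ by $e^y$ and leaves the late part unchanged. It multiplies $e^h\beta$ by $e^{(1-t)y+o(1)}$. So any limit point $a$ of the late fraction satisfies $a+(1-a)e^y\ge e^{(1-t)y}$ for all real $y$, which forces $a=t$.

The model of [3] also allows an atom $\pi_0<1$ at $\theta=0$. It only multiplies the asymptotics of $R^*$ by $1-\pi_0$. Indeed, add one test at time $d_1$, stopping if $S_{d_1}\ge h+\log q$. By Lemma A.1(i), the errors caused by this test and by the atom have probability $O(q^{1-t_m}e^h\beta)=o(e^h\beta)$. With this test added, the upper bounds of Theorem 3.1 remain valid.

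For independent data, (4) and the proof of Lemma 3.6 give the asymptotically best moving average threshold, $h+\log(\phi(t)\phi(1))$. We have not found the exact worst factor for such data: Theorem 3.1 places it between $1.129$ and $1.289$. Lattice models are not covered.
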